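\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\buchi}{B\"uchi}
\newcommand{\tight}{\mathit{tight}}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\Lang}{\mathcal L}

\title{Tight \buchi\ Complementation with Nested Subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schewe proved that a nondeterministic \buchi\ automaton with $n$ states and $s$
letters has a complement with $O(\tight(n+1))$ states and size
$O(s\,\tight(n+1))$, where $\tight(n)\approx(0.76\,n)^n$ counts tight level
rankings. These bounds are optimal up to a factor in $O(n^2)$. His proof, like
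the later ones, rests on a structural analysis of the runs on a rejected word.
We give a short proof that needs no such analysis. The complement automaton
applies subset constructions to a chain of sets, and its only choice is whether
to lengthen the chain. On a rejected word, an infinite run that does so as often
as possible is accepting. The automaton has at most $3\,\tight(n+1)$ states, each
with at most two successors per letter, so one construction gives both bounds.
The proof uses no result other than K\"onig's lemma.
\end{abstract}

\section{Introduction}

Complementing \buchi\ automata is the main step in deciding the monadic
second-order theory of one successor, and it reduces inclusion between
$\omega$-regular languages to emptiness. One would therefore like a procedure that
is both optimal and easy to prove correct. Over finite words the subset
construction has both qualities. Over infinite words it fails, because the set of
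reachable states does not tell us whether a single run keeps returning to a final
state.

\buchi's procedure of 1962 was doubly exponential~\cite{Buc62}. The cost for $n$
states dropped to $2^{O(n^2)}$ with the work of Sistla, Vardi, and
Wolper~\cite{SVW87}, and to $n^{O(n)}$ with Safra's determinization~\cite{Saf88},
while Michel proved a lower bound of about $n!$~\cite{Mic88}. Kupferman and Vardi
reached roughly $(6n)^n$ by ranking the vertices of the run DAG~\cite{KV01}.
Friedgut, Kupferman, and Vardi showed that these ranks are eventually tight, which
gave $(0.96\,n)^n$~\cite{FKV06}, and Yan used tight rankings for a lower bound of
roughly $(0.76\,n)^n$~\cite{Yan08}.

Schewe removed the remaining exponential gap in 2009~\cite{Sch09}. Starting from
the ranking theorem of~\cite{KV01} and the tightness theorem of~\cite{FKV06}, he
obtained $O(\tight(n+1))$ states by examining one even rank at a time. His bound
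on the number of transitions takes a second automaton, a simulation of the first
by the second, and an asymptotic comparison of $2^n n!$ with $\tight(n)$.

Other routes to the optimal growth rate have been found since. Fogarty, Kupferman,
Wilke, and Vardi~\cite{FKWV13} prune the run DAG according to lexicographic
profiles, following K\"ahler and Wilke~\cite{KW08}, and derive ranks that can be
updated deterministically. Schewe and Varghese~\cite{SV14} flatten the trees used
in determinization. Allred and Ultes-Nitsche~\cite{AU18} give a direct
construction on colored tuples of subsets, which are levels of a reduced split
tree. Each of these approaches organizes the runs on a word in a structure that
eventually stabilizes. The complement automaton waits in a first phase, guesses
that stabilization has occurred, and verifies the guess in a second phase.

Our automaton has a single phase. It keeps a chain of sets and may insert two more
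sets into the chain, at the risk of blocking later. We never have to describe the
right chain for a word. We take an infinite run with the most insertions and
observe that, if it is not accepting, then the failures of all further insertions
combine into an accepting run of the given automaton. This one argument
(Lemma~\ref{lem:complete}) replaces the ranking theorem, the tightness theorem,
and the translation of ranks into a run. Since every choice is binary, the
transitions need no separate treatment.

Several ingredients are borrowed. The cyclic use of the cut-point construction of
Miyano and Hayashi~\cite{MH84}, and the idea of counting states by encoding them
as rankings, are Schewe's~\cite{Sch09}. Our update rule is a set version of the
deterministic rank updates in~\cite{Sch09,FKWV13,SV14}. Comparing a set with its
part that was reached through final states, and then applying K\"onig's lemma, is
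familiar from~\cite{Saf88,CY95}. The closest relatives of our binary choice are
Schewe's option of lowering the cut-point set to an existing odd
rank~\cite[Section~4]{Sch09}, and the option of declaring this set safe in the
construction of Havlena, Leng\'al, and \v{S}mahl\'ikov\'a for semi-deterministic
automata~\cite{HLS22}. What we add is that the choice creates a \emph{new} odd
rank, together with the maximality argument that this makes possible.

After fixing notation in Section~\ref{sec:prelim}, we give the construction and
the whole proof in Section~\ref{sec:main}. The appendix concerns only the known
lower bound.

\section{Preliminaries}
\label{sec:prelim}

\subsection{\buchi\ Automata}

Let $\A=(\Sigma,Q,I,\delta,F)$ be a nondeterministic \buchi\ automaton, with
finite alphabet $\Sigma$, finite state set $Q$, initial states $I\subseteq Q$,
transition function $\delta:Q\times\Sigma\to2^Q$, and final states $F\subseteq Q$.
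For $Y\subseteq Q$ we put $\delta(Y,\sigma)=\bigcup_{q\in Y}\delta(q,\sigma)$.

A \emph{path} on a finite or infinite word $\sigma_0\sigma_1\ldots$ is a sequence
of states $q_0q_1\ldots$ with $q_{t+1}\in\delta(q_t,\sigma_t)$ for every letter
$\sigma_t$. It goes \emph{through $F$} if $q_t\in F$ for some $t>0$. A \emph{run}
is a path that starts in $I$. An infinite run is \emph{accepting} if it visits $F$
infinitely often, and $\Lang(\A)$ is the set of words $\alpha\in\Sigma^\omega$
that have an accepting run. As in~\cite{Sch09}, the \emph{size} of $\A$ is
$\sum_{q\in Q,\sigma\in\Sigma}(1+|\delta(q,\sigma)|)$.

\subsection{Tight Level Rankings}

A function from a non-empty finite set to $\{0,1,2,\ldots\}$ is a \emph{tight
ranking} if its largest value $r$ is odd and it takes each of the values
$1,3,\ldots,r$. We write $\tight(m)$ for the number of tight rankings of an
$m$-element set. It is known that $\sqrt[m]{\tight(m)}/m$ tends to a constant
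$\kappa\approx0.76$~\cite{FKV06,Yan08}. Neither this estimate nor the following
lower bound is used in the proof of our theorem.

\begin{proposition}[cf.~\cite{Yan08,Sch09,SV14}]
\label{prop:lower}
For every $n\ge2$ there is a nondeterministic \buchi\ automaton with $n$ states,
over an alphabet depending on $n$, such that every nondeterministic \buchi\
automaton for the complement language has at least $\tight(n-1)$ states.
Moreover, $\tight(n+1)\in O(n^2\,\tight(n-1))$.
\end{proposition}

Yan states his bound for the rankings with one fixed largest value. We therefore
include a proof of the form above in the appendix.

\section{Complementation with Nested Subsets}
\label{sec:main}

We fix a nondeterministic \buchi\ automaton $\A=(\Sigma,Q,I,\delta,F)$ with $n$
states and define a nondeterministic \buchi\ automaton $\C$ over the same
alphabet.

\subsection{Construction}

\noindent\textbf{Construction:}
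A \emph{state} of $\C$ consists of a chain
\[
\emptyset=A_0\;\subseteq\;B_1\subsetneq A_1\;\subseteq\;B_2\subsetneq A_2
\;\subseteq\;\cdots\;\subseteq\;B_k\subsetneq A_k\;\subseteq\;B_{k+1}\subseteq Q
\qquad(k\ge0),
\]
an index $i\in\{0,\ldots,k\}$, and a set $X$ with
$A_i\subseteq X\subseteq B_{i+1}$. We call $(B_1,A_1),\ldots,(B_k,A_k)$ the
\emph{pairs} and $B_{k+1}$ the \emph{top} of the chain. The initial state has
$k=i=0$ and $B_1=X=I$. A state is final if $X=A_i$.

A transition on a letter $\sigma$ consists of a move followed by an update.
\begin{itemize}
\item \textbf{Move.} In a final state $\C$ advances. In any other state it either
waits or inserts.
  \begin{itemize}
  \item \emph{Advance:} set $i:=(i+1)\bmod(k+1)$, and then $X:=B_{i+1}$.
  \item \emph{Wait:} change nothing.
  \item \emph{Insert:} put the new pair $(A_i,X)$ between $A_i$ and $B_{i+1}$,
  renumber the later sets, and increase $k$ and $i$ by one.
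  \end{itemize}
\item \textbf{Update.} Replace each of the sets $A_j$, $B_j$, and $X$ by its image
under $\delta(\cdot,\sigma)$. Then add $F\cap A_j$ to $B_j$ for $j=1,\ldots,k$.
\end{itemize}
A move always yields a state. The update preserves all inclusions, but a pair may
\emph{collapse} to $B_j=A_j$. In that case the transition is omitted, and a run
that tries to take it \emph{blocks}.

\medskip
Intuitively, a pair $(B_j,A_j)$ follows some runs of $\A$ in $A_j$, and a run
drops into $B_j$ when it visits $F$. An accepting run of $\A$ must therefore
settle in one of the gaps $B_{j+1}\setminus A_j$. The set $X$ inspects the gaps in
turn, and $\C$ reaches a final state when all the inspected runs have died or left
their gap.

Three facts can be read off the construction.
\begin{enumerate}
\item[(a)] The top is the set of states that $\A$ can reach on the input read so
far.
\item[(b)] Moves do not alter existing pairs, and the update of a pair depends
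only on that pair and the letter.
\item[(c)] A run inserts at most $n$ times, because $k$ counts the insertions and
a chain of subsets of $Q$ has at most $n$ strict inclusions.
\end{enumerate}

\subsection{Correctness}

We prove the two inclusions separately. A superscript $t$ denotes the value of a
set after $t$ letters. We say that a run $\rho$ of $\A$ is \emph{in} a set $Y$ at
position $t$ if $\rho(t)\in Y^t$.

\begin{lemma}
\label{lem:sound}
If $\A$ accepts $\alpha$, then $\C$ rejects $\alpha$.
\end{lemma}

\begin{proof}
Let $\rho$ be an accepting run of $\A$ on $\alpha$, and suppose that $\C$ has an
accepting run as well. By~(c) we may restrict attention to a tail of this run
without insertions. There $k$ is constant, and once $\rho$ is in a set $A_j$ or
$B_j$, it stays in that set.

By~(a), $\rho$ is in $B_{k+1}$. Let $j\ge0$ be least such that $\rho$ is
eventually in $B_{j+1}$. Then $\rho$ is never in $A_j$. Indeed, $A_0$ is empty,
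and for $j>0$ the next visit to $F$ would put $\rho$ in $B_j$.

As $\C$ advances infinitely often, some advance sets $i=j$ and $X=B_{j+1}$ when
$\rho$ is already in $B_{j+1}$. After the update $\rho$ is in $X\setminus A_j$. So
the state is not final, $\C$ waits, and after the next update $\rho$ is again in
$X\setminus A_j$. By induction $\C$ visits no further final state, a
contradiction.
\end{proof}

\begin{lemma}
\label{lem:complete}
If $\A$ rejects $\alpha$, then $\C$ accepts $\alpha$.
\end{lemma}

\begin{proof}
The run of $\C$ on $\alpha$ that never inserts has no pairs, so it does not block.
By~(c) we can thus choose an infinite run $\pi$ on $\alpha$ \emph{with the largest
possible number of insertions}. We assume that $\pi$ is not accepting and
construct an accepting run of $\A$.

From some position $p_0$ on, $\pi$ stays in non-final states and only waits. For
$t\ge p_0$ the index $i$ is therefore constant, $X^t$ and $A_i^t$ evolve by the
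plain subset construction, and $O^t=X^t\setminus A_i^t$ is non-empty.

\smallskip
\noindent\emph{Claim. For every $p\ge p_0$ there is a $t>p$ such that every state
of $O^t$ is reached from a state of $O^p$ by a path through $F$ on
$\alpha(p)\ldots\alpha(t-1)$.}

\smallskip
Follow $\pi$ up to position $p$, insert there, and never insert again. This run
has one insertion more than $\pi$, so it blocks: some pair collapses in the update
that leads to a position $t>p$. By~(b) the old pairs evolve as they do in $\pi$.
Hence it is the new pair, which started as $(A_i^p,X^p)$, that collapses. By
induction on the number of updates, this pair has become
\[
\big(A_i^t\cup Z,\;X^t\big),
\]
where $Z$ is the set of states reached from $X^p$ by a path through $F$ on
$\alpha(p)\ldots\alpha(t-1)$. The collapse gives $O^t\subseteq Z$. A path from
$X^p$ to $O^t$ cannot start in $A_i^p$, since it would then end in $A_i^t$. So it
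starts in $O^p$, which proves the claim.

\smallskip
Repeated use of the claim gives positions $p_0<p_1<p_2<\cdots$ such that every
state of $O^{p_{m+1}}$ is reached through $F$ from a state of $O^{p_m}$. These
sets are finite and non-empty. By K\"onig's lemma there are states
$q_m\in O^{p_m}$ such that, for all $m$, a path through $F$ on
$\alpha(p_m)\ldots\alpha(p_{m+1}-1)$ leads from $q_m$ to $q_{m+1}$. By~(a), $q_0$
is reached from $I$ on the first $p_0$ letters. Together these paths form an
accepting run of $\A$ on $\alpha$.
\end{proof}

\begin{corollary}
\label{cor:correct}
$\Lang(\C)=\Sigma^\omega\setminus\Lang(\A)$. \qed
\end{corollary}

\subsection{Complexity}

A chain in which every second inclusion is strict is essentially a tight ranking.
One extra element lets us record $i$ and $X$ as a further pair of the chain.

\begin{theorem}
\label{thm:main}
For every nondeterministic \buchi\ automaton $\A$ with $n$ states and $s$ letters,
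the nondeterministic \buchi\ automaton $\C$ recognizes the complement of
$\Lang(\A)$. It has at most $3\,\tight(n+1)$ states and at most two successors for
each state and letter. In particular, its size is at most $9s\,\tight(n+1)$.
\end{theorem}

\begin{proof}
Corollary~\ref{cor:correct} gives the language. A state allows at most two moves,
and the update is deterministic. It remains to count the states.

Take a state and an element $*\notin Q$. Put the pair $X\subsetneq X\cup\{*\}$
between $A_i$ and $B_{i+1}$, add $*$ to all later sets including $Q$, and drop
$A_0$. This gives a chain
\[
C_0\subsetneq C_1\;\subseteq\;\cdots\;\subseteq\;C_{2k}\subsetneq C_{2k+1}
\;\subseteq\;C_{2k+2}\;\subseteq\;C_{2k+3}=Q\cup\{*\}.
\]
Let $f(q)$ be the least $r$ with $q\in C_r$. From $k$ and $f$ we recover this
chain and, as $f(*)=2i+1$, the state.

The function $f$ takes all the values $1,3,\ldots,2k+1$, and its largest value is
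$2k+d$ for some $d\in\{1,2,3\}$. If $d=2$, replace the value $2k+2$ by $2k+3$.
Otherwise leave $f$ as it is. The result is a tight ranking of $Q\cup\{*\}$, and
together with $d$ it determines $k$ and $f$. So there are at most
$3\,\tight(n+1)$ states.
\end{proof}

The theorem contains both upper bounds of~\cite{Sch09}. Comparison with
Proposition~\ref{prop:lower} gives the optimality statement of that paper.

\begin{corollary}
Over arbitrary finite alphabets, the worst-case cost of complementing a
nondeterministic \buchi\ automaton with $n$ states, measured in states or in size
per letter, lies in $\Omega(\tight(n-1))$ and $O(\tight(n+1))$. The two bounds
differ by a factor in $O(n^2)$. \qed
\end{corollary}

\section{Discussion}

In the language of ranks, $A_j\setminus B_j$ holds the states of rank $2j-1$, the
gap $B_{j+1}\setminus A_j$ holds those of rank $2j$, and $X\setminus A_i$ is the
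cut-point set. The states of $\C$ are thus close to Schewe's, and the proof is
shorter for two other reasons. First, we store the states \emph{up to} each rank.
The pairs then evolve independently, so a new pair can be tried without disturbing
the old ones. Second, the ranking is built one odd rank at a time. Tightness then
holds by definition, and the existence of a suitable ranking comes down to the
fact that a non-empty bounded set of natural numbers has a maximum.

Building the ranking gradually also removes the highly branching transitions that
enter the second phase in~\cite{Sch09}. Outdegree two is noted there to be
attainable for all states when the rankings need not be tight.
Theorem~\ref{thm:main} shows that it is compatible with the tight bound. The
quadratic gap to the lower bound is unchanged.

\appendix
\section{The Known Lower Bound}

We prove Proposition~\ref{prop:lower} with Yan's full automata~\cite{Yan08} and
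the pumping argument that Schewe and Varghese use for transition-based
acceptance~\cite{SV14}.

\paragraph{The lower bound.}
Let $\A$ have a set $P$ of $n-1$ initial states and one further state $z$, which
is its only final state. The letters are the binary relations on the states, and
each letter is its own transition relation. For a tight ranking $f$ of $P$ with
largest value $r$, let $R=\{(p,q)\in P^2\mid f(p)\ge f(q)\}$. Let $u_f$ be the
concatenation, over $v=0,2,\ldots,r-1$, of the two-letter words
\[
\big(R\cup\{(p,z)\mid f(p)\ge v\}\big)\;\big(R\cup\{(z,q)\mid v\ge f(q)\}\big).
\]
For $p,q\in P$, a positive power of $u_f$ has a path from $p$ to $q$ exactly if
$f(p)\ge f(q)$. It has such a path through $z$ exactly if $f(p)\ge v\ge f(q)$ for
some even $v$. Let the letter $b_f$ be the identity on the states of odd value,
and put $W_f=u_f\{u_f,b_f\}^*u_f$. A word in $W_f$ has a path from $p$ to $q$
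whenever $f(p)\ge o\ge f(q)$ for some odd $o$: between the first and the last
$u_f$, stay in a state of value $o$. If $f(p)>f(q)$, this path can be taken
through $z$. In particular, every state of $P$ is reached from $P$ on every word
in $W_f$.

Let $\B$ recognize the complement of $\Lang(\A)$ with $N$ states. It accepts
$(u_f^Nb_f)^\omega$. Indeed, along an infinite run of $\A$ on this word the values
of $f$ stabilize, the limit is odd because of $b_f$, and from then on $z$ is
avoided. In each factor $u_f^N$, an accepting run of $\B$ repeats a state at the
$N+1$ boundaries of the copies of $u_f$. Some state $s_f$ is repeated in this way
in infinitely many factors. So $s_f$ has a loop on a positive power $y_f$ of
$u_f$. Padding with this loop, we see that $s_f$ is reached on some $x_f\in W_f$
and has a loop through a final state on some $w_f\in W_f$.

Suppose that $s_f=s_g$. Then $\B$ accepts $x_g(w_gy_f)^\omega$, so no state of $P$
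has a loop through $z$ on $w_gy_f$. By the paths described above, $f(p)$ is odd
whenever $g(p)$ is odd, and $f(p)>f(q)$ whenever $g(p)>g(q)$. By symmetry, $f$ and
$g$ induce the same parities and the same order. These determine a tight ranking,
since its least value is $0$ or $1$ and consecutive values differ by $1$ or $2$.
Hence $f=g$, and $N\ge\tight(n-1)$.

\paragraph{The ratio.}
It suffices to show $\tight(m+1)\le6(m+1)\,\tight(m)$ for $m\ge1$. Delete the last
element from a tight ranking of $m+1$ elements, and let $v\le2m+1$ be its value.
If the rest is not tight, then $v$ is odd and no longer occurs. In that case
replace the value $v-1$ by $v$ if $v-1$ occurs, and otherwise lower all values
above $v$ by two. In each of the three cases the result is tight, and together
with $v$ and the case it determines the original ranking. \qed

\begin{thebibliography}{FKWV13}

\bibitem[AU18]{AU18}
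J.~D. Allred and U.~Ultes-Nitsche.
A simple and optimal complementation algorithm for \buchi\ automata.
In \emph{Proc.\ LICS}, pages 46--55, 2018.

\bibitem[B\"uc62]{Buc62}
J.~R. \buchi.
On a decision method in restricted second order arithmetic.
In \emph{Proc.\ 1960 International Congress on Logic, Methodology and Philosophy
of Science}, pages 1--11. Stanford University Press, 1962.

\bibitem[CY95]{CY95}
C.~Courcoubetis and M.~Yannakakis.
The complexity of probabilistic verification.
\emph{Journal of the ACM}, 42(4):857--907, 1995.

\bibitem[FKV06]{FKV06}
E.~Friedgut, O.~Kupferman, and M.~Y. Vardi.
\buchi\ complementation made tighter.
\emph{International Journal of Foundations of Computer Science}, 17:851--868,
2006.

\bibitem[FKWV13]{FKWV13}
S.~Fogarty, O.~Kupferman, T.~Wilke, and M.~Y. Vardi.
Unifying \buchi\ complementation constructions.
\emph{Logical Methods in Computer Science}, 9(1), 2013. arXiv:1302.2675.

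\bibitem[HL\v{S}22]{HLS22}
V.~Havlena, O.~Leng\'al, and B.~\v{S}mahl\'ikov\'a.
Complementing \buchi\ automata with Ranker.
In \emph{Proc.\ CAV}, 2022. Technical report: arXiv:2206.01946.

\bibitem[KV01]{KV01}
O.~Kupferman and M.~Y. Vardi.
Weak alternating automata are not that weak.
\emph{ACM Transactions on Computational Logic}, 2(3):408--429, 2001.

\bibitem[KW08]{KW08}
D.~K\"ahler and T.~Wilke.
Complementation, disambiguation, and determinization of \buchi\ automata unified.
In \emph{Proc.\ ICALP}, LNCS 5125, pages 724--735, 2008.

\bibitem[MH84]{MH84}
S.~Miyano and T.~Hayashi.
Alternating finite automata on $\omega$-words.
\emph{Theoretical Computer Science}, 32(3):321--330, 1984.

\bibitem[Mic88]{Mic88}
M.~Michel.
Complementation is more difficult with automata on infinite words.
Manuscript, CNET, Paris, 1988.

\bibitem[Saf88]{Saf88}
S.~Safra.
On the complexity of $\omega$-automata.
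In \emph{Proc.\ FOCS}, pages 319--327, 1988.

\bibitem[Sch09]{Sch09}
S.~Schewe.
\buchi\ complementation made tight.
In \emph{Proc.\ STACS}, pages 661--672, 2009. arXiv:0902.2152.

\bibitem[SV14]{SV14}
S.~Schewe and T.~Varghese.
Tight bounds for complementing parity automata.
In \emph{Proc.\ MFCS}, 2014. arXiv:1406.1090.

\bibitem[SVW87]{SVW87}
A.~P. Sistla, M.~Y. Vardi, and P.~Wolper.
The complementation problem for \buchi\ automata with applications to temporal
logic.
\emph{Theoretical Computer Science}, 49:217--237, 1987.

\bibitem[Yan08]{Yan08}
Q.~Yan.
Lower bounds for complementation of $\omega$-automata via the full automata
technique.
\emph{Logical Methods in Computer Science}, 4(1), 2008. arXiv:0802.1226.

\end{thebibliography}

\end{document}
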